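# Path Functionals over Wasserstein Spaces at and beyond the Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the branched and the congested path functionals of Brancolini, Buttazzo and Santambrogio on the $p$-Wasserstein space of a convex body, $1<p<\infty$, for the exponents at which some measures cannot be reached with finite energy. Any two measures are shown to be joined by a path which is optimal away from its endpoints. We compute the leading coefficient of the energy needed to approach a measure. In the branched case it depends only on the absolutely continuous part; in the congested case it depends only on the atoms, assumed not to lie on the boundary. At the two critical exponents, and not beyond them, the reachable measures form a Gromov hyperbolic space, whose boundary at infinity is the set of unreachable measures. Its asymptotic upper curvature is identified for the branched functional, and for the congested functional on $\mathbb R^N$. On the real line, with $p=2$, the critical congested space is $\mathrm{CAT}(-125/9)$.

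## 1. Introduction

In many transport problems the cost depends on how the mass is arranged while it travels. Grouping is rewarded in the irrigation models of [14] and [17], and penalized in models of congestion. Brancolini, Buttazzo and Santambrogio [7] described both effects by a conformal change of the Wasserstein distance $w_p$. They minimize

$$\mathcal J(\gamma)=\int_0^1J(\gamma(t))\,|\gamma'|(t)\,dt$$

among Lipschitz paths in $\mathcal W_p(\Omega)$ with given endpoints. The weight $J$ is one of

$$G_r\Big(\sum_i m_i\delta_{x_i}\Big)=\sum_i m_i^r\quad(0\le r<1),\qquad F_q(u\,dx)=\int u^q\,dx\quad(q>1),$$

and equals $+\infty$ on measures not of the indicated form. We write $D(\mu_0,\mu_1)$ for the infimum of $\mathcal J$, and set

$$a=N(1-r)\ \text{ if }J=G_r,\qquad a=N(q-1)\ \text{ if }J=F_q .$$

It is proved in [7] that all pairs of measures can be joined with finite energy exactly when $a<1$. For $a\ge1$, the Lebesgue measure (for $G_r$) and the Dirac masses (for $F_q$) are at infinite distance from every other measure.

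This paper is about the range $a\ge1$. We show that optimal paths survive there, that their divergent cost obeys an exact law, and that at $a=1$ the distance $D$ is negatively curved in the large.

Throughout, $1<p<\infty$. Unless stated otherwise, $\Omega\subset\mathbb R^N$ is compact and convex with nonempty interior. Fix a measure $o$ with $J(o)<\infty$, let $X=\{\mu: D(o,\mu)<\infty\}$ be the set of *reachable* measures, and let

$$H_\mu(t)=\inf\{D(o,\nu): w_p(\mu,\nu)\le t\},\qquad Z(\mu)=\lim_{t\to0}\frac{H_\mu(t)}{\int_t^1s^{-a}\,ds}.$$

For both weights we prove:

- if $a\ge1$, any two distinct measures are joined by a Lipschitz path all of whose interior arcs have finite and minimal energy;
- if $a=1$, then $(X,D)$ is Gromov hyperbolic, and its boundary at infinity is $\mathcal W_p(\Omega)\setminus X$ with the Wasserstein topology;
- if $a>1$, then $(X,D)$ is not Gromov hyperbolic.

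In the coefficient $Z$ the two weights exchange roles. For every $a\ge1$:

- for $G_r$ and any $\mu$, with $u$ the density of its absolutely continuous part,
$$Z(\mu)=\mathfrak b\,\Big(\int u^{\frac{rp+a}{p+a}}dx\Big)^{1+a/p};$$
- for $F_q$ and any $\mu$ without atoms on $\partial\Omega$,
$$Z(\mu)=\mathfrak c\,\Big(\sum_x\mu(\{x\})^{\frac{qp+a}{p+a}}\Big)^{1+a/p}.$$

The constant $\mathfrak b=\mathfrak b(N,p,r)$ is given by a cell problem, and we do not know its value. The constant $\mathfrak c=\mathfrak c(N,p,q)$ is explicit. At $a=1$ these constants determine the asymptotic upper curvature $K_u$ of Bonk and Foertsch [4]:

- for $G_{1-1/N}$ on $\Omega$ we have $K_u=-\mathfrak b^{-2}|\Omega|^{-2/N}$;
- for $F_{1+1/N}$ on $\mathbb R^N$ we have $K_u=-\mathfrak c^{-2}$;
- for $F_2$ on $\mathbb R$ with $p=2$, the space is $\mathrm{CAT}(-125/9)$, so that optimal paths between reachable measures are unique.

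Section 2 is set in a general metric space. Its main point is that a path can be diverted through a coarse approximation of its starting point at an *additive* cost, which is bounded when $a=1$. Section 3 treats the two weights on compact domains, and Section 4 treats the whole space.

The closest earlier papers are [3] and [2]. Bianchini and Brancolini [3] study reachability for $G_r$ through a notion of dimension of the target measure. Ambrosio and Santambrogio [2] derive necessary optimality conditions for $F_q$ and find self-similar solutions, whose profile we use below. Brasco and Santambrogio [8] modify the branched functional so as to recover the models of [14, 17]; our results concern the original one.

The formula for $G_r$ is a version for paths of Zador's quantization theorem (see [10], [6], and [16] for branched transport distances), and its proof borrows the classical tiling scheme. The new difficulty is that all regions share one speed constraint at every instant. The model for the hyperbolicity statement is the theorem of Bonk, Heinonen and Koskela [5] on the quasihyperbolic metric of uniform spaces. Their weight is the inverse distance to a boundary, whereas ours are infinite on a dense set. Conformal changes that improve upper curvature bounds are studied by Lytchak and Stadler [13].

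## 2. The Abstract Setting

Let $(W,d)$ be a complete geodesic space of diameter $R\in(0,\infty]$. Let $J:W\to(0,\infty]$, and fix $o$ with $J(o)<\infty$. As in [7, Theorem 2.4], we assume that there is a distance $d'\le d$ for which $d$-bounded sets are relatively compact and both $d$ and $J$ are lower semicontinuous. If $W$ is compact we take $d'=d$. We define $D$, $X$ and $H_x$ as in the introduction.

We suppose that, for some $a\ge1$ and $A\ge1$:

- **(A1)** any $x,y$ are joined by a $d$-geodesic on which $J\le A\max\{J(x),J(y)\}$;
- **(A2)** for every $x$ and every finite $t\in(0,R]$ there is a point $x^t$ with $d(x,x^t)\le t$ and $J(x^t)\le At^{-a}$;
- **(A3)** $J(x)\ge A^{-1}(1+d(o,x))^{-1}$ for every $x$.

We fix a choice of the points $x^t$ and put $x^0=x$. Length and speed always refer to $d$. By (A1) and (A2),

$$D(x^t,y^{t'})\le A^2(2K+1)\,t^{1-a}\qquad\text{if } t\le t'\le Kt,\quad d(x,y)\le Kt. \tag{2.1}$$

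By (A3), a path of length $\ell$ starting at $x$ has energy at least $A^{-1}\log\big(1+\ell/(1+d(o,x))\big)$. Hence bounded energy gives bounded length. The Ascoli–Fatou argument of [7, Theorem 2.4] then shows that $D$ is lower semicontinuous on $W\times W$, and attained when finite. The same bound shows that $D$-Cauchy sequences are $d$-Cauchy. Therefore $(X,D)$ is a complete geodesic space. By (A1) it contains $\{J<\infty\}$.

**Lemma 2.1.** *Let $\gamma:[0,\ell]\to W$ be a $1$-Lipschitz path from $x$ to $y$, and let $0<t\le\min\{\ell,R\}$. Then, with $C=C(A,a)$,*

$$D(x,x^t)+D(x^t,y)\le\int_0^\ell J(\gamma(s))\,ds+Ct^{1-a}.$$

*Proof.* We may assume that the integral is finite. Put $\kappa=1-\frac1{2a}$.

Let $z$ be a point with $\rho=t^aJ(z)<\infty$. Let $n\ge0$ be the least integer with $2^{na}\ge\rho$, and let $\tau=2^{-n}t$. Then $J(z)\le\tau^{-a}$. Going through $z^\tau,z^{2\tau},\dots,z^t$ and using (A1) and (2.1), we get

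$$D(z,z^t)\le C(n+1)2^{n(a-1)}t^{1-a}\le C(1+\rho^\kappa)\,t^{1-a}.$$

Take $z=\gamma(s)$ with $s\le t$. By (2.1),

$$D(x,x^t)\le\int_0^sJ(\gamma)+C_1\big(1+(t^aJ(\gamma(s)))^\kappa\big)t^{1-a}. \tag{2.2}$$

Suppose that $D(x,x^t)\ge\int_0^tJ(\gamma)+(C_1+L)t^{1-a}$ for some $L>0$. Set $g(\sigma)=t^{a-1}\int_{\sigma t}^tJ(\gamma)$ for $\sigma\in[0,1]$. Then (2.2) gives $g+L\le C_1(-g')^\kappa$ almost everywhere, that is,

$$\frac{d}{d\sigma}(g+L)^{1-1/\kappa}\ge\Big(\frac1\kappa-1\Big)C_1^{-1/\kappa}.$$

Since $g(1)=0$, integration yields $L^{1-1/\kappa}\ge(1/\kappa-1)C_1^{-1/\kappa}$. This bounds $L$ from above, and so

$$D(x,x^t)\le\int_0^tJ(\gamma)+Ct^{1-a}.$$

Apply this inequality at scale $t/2$ to $\gamma|_{[0,t/2]}$, and to $\gamma|_{[t/2,t]}$ run backwards. By (2.1), both $x^{t/2}$ and $\gamma(t)^{t/2}$ are within $D$-distance $Ct^{1-a}$ of $x^t$. Thus

$$D(x,x^t)+D(x^t,\gamma(t))\le\int_0^tJ(\gamma)+Ct^{1-a},$$

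and it remains to add the rest of the path. $\square$

The cost of crossing a given range of scales is

$$E_x(t,T)=\inf\Big\{\int_t^TJ(\gamma(s))\,ds:\ \gamma:[0,T]\to W\text{ is $1$-Lipschitz},\ \gamma(0)=x\Big\}.$$

**Lemma 2.2.** *Let $0<4t\le T\le\min\{1,R\}$. Then, with $C=C(A,a,J(o))$:*

1. $H_x(T)\le D(o,x^T)\le H_x(T)+CT^{1-a}$;
2. $|H_x(t)-H_x(T)-E_x(t,T)|\le CT^{1-a}$;
3. $D(x^t,x^T)\le E_x(t,T)+Ct^{1-a}$.

*Proof.* (1) The first inequality is clear. Let $z\in X$ with $d(x,z)\le T$. Follow a unit speed minimizer from $z$ to $o$, and then wait at $o$ for a time $T$. Lemma 2.1 gives $D(z^T,o)\le D(z,o)+CT^{1-a}$. By (2.1) we may replace $z^T$ by $x^T$.

(2) Let $\gamma$ be admissible for $E_x(t,T)$. Lemma 2.1 on $[t,T]$ at scale $T/2$, together with (2.1), gives $D(\gamma(t),x^T)\le\int_t^TJ(\gamma)+CT^{1-a}$. By (1), it follows that $H_x(t)\le E_x(t,T)+H_x(T)+CT^{1-a}$.

Conversely, let $z\in X$ with $d(x,z)\le t$. Let $\gamma$ go from $x$ to $z$ during $[0,t]$, then follow a unit speed minimizer to $o$, and then stay at $o$. The energy spent after time $T$ is at least $H_x(T)$. Hence $E_x(t,T)+H_x(T)\le D(z,o)+J(o)T$.

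(3) Given an admissible $\gamma$, apply Lemma 2.1 on $[t,2t]$ at scale $t$, and on $[2t,T]$ at scale $T/2$. This bounds $D(\gamma(t)^t,\gamma(2t)^{T/2})$ by $\int_t^TJ(\gamma)+Ct^{1-a}$, and (2.1) concludes. $\square$

We call a unit speed path $\gamma:[0,\ell]\to W$ *locally optimal* if

$$\int_s^{s'}J(\gamma)=D(\gamma(s),\gamma(s'))<\infty\qquad\text{for all }0<s<s'<\ell .$$

**Theorem 2.3.** *If $W$ is compact, any two distinct points $x,y\in W$ are joined by a locally optimal path. Every such path satisfies*

$$\int_t^{\ell-t}J(\gamma(s))\,ds=H_x(t)+H_y(t)+O(t^{1-a})\qquad\text{as }t\to0. \tag{2.3}$$

*Proof.* First let $\gamma:[0,\ell]\to W$ be a unit speed minimizer of finite energy from $z$ to $w$, and let $t\le\min\{R,\ell/2\}$. We have $D(z,w)\le D(z,z^t)+D(z^t,w^t)+D(w^t,w)$. Lemma 2.1, applied to the two end arcs of length $t$, gives

$$\int_t^{\ell-t}J(\gamma)\le D(z^t,w^t)+Ct^{1-a}. \tag{2.4}$$

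For fixed $t$, the right side is bounded independently of $z$ and $w$.

Now let $\gamma_n:[0,\ell_n]\to W$ be unit speed minimizers from $x^{1/n}$ to $y^{1/n}$. Since $\inf J>0$, inequality (2.4) bounds $\ell_n$. Along a subsequence, $\ell_n\to\ell>0$ and $\gamma_n$ converges uniformly to a $1$-Lipschitz path $\gamma$ from $x$ to $y$.

By (2.4) and Fatou's lemma, for almost every $s\in(0,\ell/2)$ there is a further subsequence along which $J(\gamma_n(s))+J(\gamma_n(\ell_n-s))$ is bounded. Along it, lower semicontinuity and (A1) show that these two points converge in the distance $D$ to $\gamma(s)$ and $\gamma(\ell-s)$. Therefore

$$\int_s^{\ell-s}J(\gamma)\le\lim_n D(\gamma_n(s),\gamma_n(\ell_n-s))=D(\gamma(s),\gamma(\ell-s))\le\int_s^{\ell-s}J(\gamma)|\gamma'| .$$

The limit is finite, so $\gamma$ has unit speed and is locally optimal.

For the upper bound in (2.3), apply (2.4) to $\gamma|_{[t/2,\ell-t/2]}$ at scale $t/2$, and use (2.1) and Lemma 2.2(1). For the lower bound, note that $\gamma(\ell/2)\in X$ and $\int_t^{\ell/2}J(\gamma)\ge H_x(t)-D(o,\gamma(\ell/2))$. The same holds at the other end. $\square$

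We recall some definitions from [9, Chapter III.H] and [4]. The Gromov product on $X$ is

$$(x|y)=\tfrac12\big(D(o,x)+D(o,y)-D(x,y)\big).$$

The space is *hyperbolic* if $(x|z)\ge\min\{(x|y),(y|z)\}-\delta$ for some $\delta$ and all $x,y,z$. By repeated bisection, this holds if and only if there are $\zeta$ and $C$ such that

$$(x_0|x_n)\ge\min_{1\le i\le n}(x_{i-1}|x_i)-\zeta\log n-C\qquad\text{for all $n\ge1$ and }x_0,\dots,x_n\in X. \tag{2.5}$$

The *asymptotic upper curvature* is $K_u=-\zeta_*^{-2}$, where $\zeta_*$ is the infimum of the admissible $\zeta>0$.

A sequence *converges at infinity* if $(x_n|x_m)\to\infty$. The *boundary at infinity* consists of such sequences, two of them being identified when $(x_n|y_n)\to\infty$. Boundary points are close when their Gromov product is large.

**Theorem 2.4.** *Let $a=1$, and put $\Lambda(n)=\sup_{x,t}D(x^{t/n},x^t)$, which is finite by (2.1). Then every chain in $X$ satisfies*

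$$(x_0|x_n)\ge\min_{1\le i\le n}(x_{i-1}|x_i)-\Lambda(n)-C(A). \tag{2.6}$$

*In particular $(X,D)$ is hyperbolic. If $W$ is compact, a sequence in $X$ converges at infinity if and only if it $d$-converges to a point of $W\setminus X$. This gives a homeomorphism from the boundary at infinity onto $(W\setminus X,d)$.*

*Proof.* We first show that

$$\Big|(x|y)-\inf\big\{D(o,z^t):z\in\{x,y\},\ 0\le t\le d(x,y)\big\}\Big|\le C. \tag{2.7}$$

For $t\le d(x,y)$, Lemma 2.1 gives $D(x,x^t)+D(x^t,y)\le D(x,y)+C$. Hence $(x|y)\le D(o,x^t)+C$, and likewise with $y^t$.

For the converse, let $t$ be the smallest of the three $d$-distances among $o,x,y$. By symmetry we may assume $t=d(x,y)$ or $t=d(x,o)$. If $t=0$, then $(x|y)=D(o,x^0)$. Otherwise, each of the pairs $\{o,x\}$ and $\{o,y\}$ has diameter at least $t$ and contains a point within $t$ of $x$. Lemma 2.1 and (2.1) give

$$D(o,x)\ge D(o,x^t)+D(x^t,x)-C,\qquad D(o,y)\ge D(o,x^t)+D(x^t,y)-C.$$

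Thus $(x|y)\ge D(o,x^t)-C$, which proves (2.7).

Now take a chain and a number $t\le d(x_0,x_n)$. Let $i$ be the first index with $d(x_{i-1},x_i)\ge t/n$. Then $d(x_0,x_{i-1})\le t$, so by (2.7) and (2.1),

$$(x_{i-1}|x_i)\le D(o,x_{i-1}^{t/n})+C\le D(o,x_0^t)+\Lambda(n)+C.$$

The same argument applies to the reversed chain, and (2.7) yields (2.6).

Let $W$ be compact. By (2.1), $D(o,x^t)\le C+C\log^+(1/t)$. Hence (2.7) gives

$$(x|y)\le C+C\log^+\frac1{d(x,y)},\qquad\text{and}\qquad (x|y)\ge H_\xi(3t)-C\ \text{ if } d(x,\xi),d(y,\xi)\le t. \tag{2.8}$$

Since $D$ is lower semicontinuous, $H_\xi(t)\uparrow D(o,\xi)$ as $t\downarrow0$. So every sequence in $X$ that $d$-converges to a point $\xi\notin X$, for instance $\xi^{1/n}$, converges at infinity.

Conversely, a sequence converging at infinity is $d$-Cauchy by (2.8). Suppose that its limit $\xi$ lies in $X$. There are arbitrarily large $n,m$ with $d(x_m,\xi)\le\frac12d(x_n,\xi)$. For these, $t=d(x_n,x_m)\ge\frac12d(x_n,\xi)$. Then (2.7), (2.1) and Lemma 2.2(1) give

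$$(x_n|x_m)\le D(o,\xi^t)+C\le D(o,\xi)+C,$$

a contradiction. Finally, passing to the limit in (2.8) shows that the limit map is well defined on the boundary, injective, and continuous in both directions. $\square$

The next result gives lower bounds on $\zeta$, for any $a\ge1$.

**Proposition 2.5.** *Let $(\xi_\sigma)_{\sigma\in[0,1]}$ be a Lipschitz curve in $W$ with $\xi_0\ne\xi_1$. If (2.5) holds, then for small $t$*

$$\inf_\sigma H_{\xi_\sigma}(t)\le a\zeta\log(1/t)+C.$$

*Proof.* Choose $O(1/t)$ points along the curve, including its endpoints, with consecutive distances at most $t$. Join their approximations at scale $t$ by the geodesics of (A1). The resulting path stays within $4t$ of the curve and has energy $O(t^{-a})$. Cut it at points $x_0,\dots,x_n$ into $n=O(t^{-a})$ arcs of energy at most $1$. Then

$$(x_{i-1}|x_i)\ge D(o,x_i)-1\ge\inf_\sigma H_{\xi_\sigma}(4t)-1.$$

On the other hand, Lemma 2.1 at the fixed scale $\tau=d(\xi_0,\xi_1)/2$ gives $(x_0|x_n)\le D(o,x_0^\tau)+C\tau^{1-a}$. This is bounded as $t\to0$, and (2.5) concludes. $\square$

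## 3. The Case of Compact Domains

We now take $W=\mathcal W_p(\Omega)$, which is compact and geodesic, with $R=\operatorname{diam}\Omega$. Both weights are lower semicontinuous and bounded below by a positive constant [7, Section 3], so (A3) holds.

We also use $G_r$, $F_q$ and $w_p$ for finite positive measures, and write $|\sigma|$ for total mass. The functional $G_r$ is monotone and subadditive, and it does not increase under push-forward.

**Lemma 3.1.** *Both weights satisfy (A1) and (A2).*

*Proof.* Consider $G_r$. Between two finitely supported measures $\mu,\nu$, take an optimal plan $\pi$ which is an extreme point of the set of plans. Its support, seen as a bipartite graph, is a forest (a fact used for a similar purpose in [15]). Root each tree, and assign each edge to its endpoint farther from the root. This assignment is injective, and the mass of an edge is at most that of its endpoint. Hence $G_r(\pi)\le G_r(\mu)+G_r(\nu)$, and the same bound holds along the displacement interpolation.

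For infinitely many atoms, move all but finitely many of them onto the first one, and pass to the limit by Ascoli's theorem and lower semicontinuity. This proves (A1).

For (A2), collapse the mass in each cell of a grid of side $t/\sqrt N$ to one point of that cell lying in $\Omega$. This leaves $n\le Ct^{-N}$ atoms, so that $G_r\le n^{1-r}\le Ct^{-a}$.

For $F_q$, property (A1) follows from displacement convexity [1, Proposition 9.3.9]. For (A2), let $\mu^t$ be the law of $(1-\varepsilon)U+\varepsilon V$, where $\varepsilon=t/R$, $U$ has law $\mu$, and $V$ is independent of $U$ and uniform on $\Omega$. Its density is at most $\varepsilon^{-N}|\Omega|^{-1}$, so $F_q(\mu^t)\le Ct^{-a}$. $\square$

Theorems 2.3 and 2.4 now give the following result.

**Theorem 3.2.** *Let $J=G_r$ or $J=F_q$, with $a\ge1$. Any two distinct measures in $\mathcal W_p(\Omega)$ are joined by a locally optimal path, and every such path satisfies (2.3). If $a=1$, then $(X,D)$ is a complete geodesic hyperbolic space, whose boundary at infinity is homeomorphic to $(\mathcal W_p(\Omega)\setminus X,w_p)$.*

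The proof of Lemma 3.1 does not use $a\ge1$. The last assertion therefore also holds for the weights $G_r^{1/a}$ and $F_q^{1/a}$, for all $0\le r<1$ and $q>1$.

### 3.1. First case: $J=G_r$ with $0\le r\le1-1/N$

Put $\theta=\frac{rp+a}{p+a}\in(0,1)$.

**Theorem 3.3.** *There is $\mathfrak b=\mathfrak b(N,p,r)\in(0,\infty)$ such that, for every $\mu\in\mathcal W_p(\Omega)$ with absolutely continuous part $u\,dx$, the limit $Z(\mu)$ exists and*

$$Z(\mu)=\mathfrak b\Big(\int u^\theta dx\Big)^{1+a/p}.$$

By (2.3), at $r=1-1/N$ every locally optimal path from $\mu_0$ to $\mu_1$ thus spends the energy $(Z(\mu_0)+Z(\mu_1)+o(1))\log(1/t)$ on $[t,\ell-t]$.

We first study a range of scales of fixed ratio $M\ge4$. For a finite, compactly supported measure $\mu$ on $\mathbb R^N$, let

$$\Psi_t(\mu)=\inf\int_1^MG_r(\gamma(s))\,ds,\qquad\Phi_t(\mu)=t^a\Psi_t(\mu).$$

The infimum is over $t$-Lipschitz paths of measures on $\mathbb R^N$, defined on $[0,M]$, with $\gamma(0)=\mu$. Projection onto $\Omega$ increases neither the speed nor $G_r$. Hence

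$$E_\mu(t,Mt)=t^{1-a}\Phi_t(\mu)\qquad\text{for }\mu\in\mathcal W_p(\Omega). \tag{3.1}$$

By Lisini's theorem [11], valid for $p>1$, a path is $t$-Lipschitz if and only if it consists of the time marginals $P_s$ of a measure $P$ on absolutely continuous curves $\omega:[0,M]\to\mathbb R^N$ such that

$$v_P(s):=\int|\omega'(s)|^p\,dP\le t^p\quad\text{for a.e. }s.$$

We write $g(P)=\int_1^MG_r(P_s)\,ds$.

We shall use three elementary properties. Restricting and adding measures on curves gives

$$\Psi_{t+t'}(\mu)\le\Psi_t(\nu)+\Psi_{t'}(\sigma)\qquad\text{if }\mu\le\nu+\sigma. \tag{3.2}$$

Replacing the part of a path on $[0,1]$ by a geodesic gives

$$\Psi_{t+t'}(\mu)\le\Psi_t(\nu)\qquad\text{if }w_p(\mu,\nu)\le t'. \tag{3.3}$$

Finally, let $\sigma$ be concentrated on a bounded set $K$, with $|\sigma|\le m$. During $[0,1]$, move it to the centres of a grid of side $t\,m^{-1/p}/\sqrt N$, and then keep it at rest. With $B_\rho$ the ball of radius $\rho$, Hölder's inequality gives

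$$\Phi_t(\sigma)\le MN^{a/2}\,m^{r+a/p}\,\big|K+B_{tm^{-1/p}}\big|^{1-r}. \tag{3.4}$$

In particular, $\Phi_t(\sigma_t)\to0$ as $t\to0$ whenever $|\sigma_t|\to0$ and the supports stay bounded.

Let $\lambda$ be the Lebesgue measure on the unit cube. A *pattern* is a measure $P$ on curves with $P_0=\lambda$. Different regions may use the available speed at different times, so the cell problem has to allow mixtures of patterns:

$$e(M)=\inf\Big\{\sum_i\pi_ib_i^{-a}g(P^i):\ \pi_i,b_i>0,\ \ \sum_i\pi_i=1,\ \ \sum_i\pi_ib_i^p\,v_{P^i}\le1\text{ a.e.}\Big\}.$$

Here the infimum is over finite families of patterns $P^i$.

**Lemma 3.4.** *Let $\mu$ be finite and compactly supported, with absolutely continuous part $u\,dx$. Then*

$$\lim_{t\to0}\Phi_t(\mu)=e(M)\Big(\int u^\theta dx\Big)^{1+a/p}.$$

*Proof.* Let $\Phi^+$ and $\Phi^-$ be the upper and lower limits of $\Phi_t$. By (3.2), if $\mu\le\nu+\sigma$ and $0<\eta<1$, then

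$$\Phi^\pm(\mu)\le(1-\eta)^{-a}\Phi^\pm(\nu)+\eta^{-a}\Phi^+(\sigma).$$

By (3.4), $\Phi^\pm$ are therefore continuous in total variation among measures supported in a fixed cube. Also, $\Phi^+$ vanishes on measures carried by a compact null set, and hence on all singular measures. The integral $\int u^\theta$ is continuous in $L^1$ on a cube. So we may assume that $\mu=u\,dx$, where $u$ takes positive constant values $u_1,\dots,u_k$ on disjoint closed cubes $Q_1,\dots,Q_k$ and vanishes elsewhere. Put $S=\int u^\theta$.

By a similarity and a multiplication of the mass, a pattern $P$ gives a *copy* $\tilde P$ that starts from a constant density $u$ on a cube of side $h$. Define $b$ and $\pi$ by

$$h=b\,t\,(u^{\theta-1}/S)^{1/p},\qquad\pi=h^Nu^\theta/S.$$

We have $v_{\tilde P}=uh^{N+p}v_P$ and $g(\tilde P)=(uh^N)^rg(P)$. Since $r+a(1-\theta)/p=\theta$, these identities read

$$v_{\tilde P}=t^p\,\pi b^p\,v_P,\qquad t^ag(\tilde P)=S^{1+a/p}\,\pi b^{-a}g(P). \tag{3.5}$$

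*Upper bound.* Take a family admissible for $e(M)$. Cut each $Q_j$ into slabs of volumes $\pi_i|Q_j|$. Pack the $i$-th slab with cubes of side $b_it(u_j^{\theta-1}/S)^{1/p}$, leaving a volume $O(t)$ uncovered, and put a copy of $P^i$ on each cube. The weights $\pi$ of all copies of $P^i$ add up to at most $\pi_i$. By (3.5), the covered part $\mu_t$ of $\mu$ satisfies

$$\Phi_t(\mu_t)\le S^{1+a/p}\sum_i\pi_ib_i^{-a}g(P^i).$$

The uncovered part is negligible by (3.2) and (3.4). Hence $\Phi^+(\mu)\le e(M)S^{1+a/p}$.

*Lower bound.* Let $P_0=\mu$ and $v_P\le t^p$. Choose $\rho>0$ smaller than half of every distance between two cubes $Q_j$. By Markov's inequality, the curves of length greater than $\rho$ have mass at most $(Mt/\rho)^p$. Discard them, and divide the others according to their starting cube. At every time the $k$ parts have disjoint supports, so their values of $g$ add up to at most $g(P)$.

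Fix $\eta>0$. In each cube, restore the discarded initial mass by a measure on curves with $v\le(\eta t/k)^p$ and $t^ag=o(1)$. This is possible by (3.4), uniformly in $P$. With $t'=(1+\eta)t$, we obtain measures $\tilde P^j$ starting from $u_j1_{Q_j}dx$ such that

$$\sum_jv_{\tilde P^j}\le t'^p,\qquad t^a\sum_jg(\tilde P^j)\le t^ag(P)+o(1).$$

Each $\tilde P^j$ is a copy of a pattern. Apply (3.5) with $t'$ in place of $t$. The weights $\pi_j=|Q_j|u_j^\theta/S$ add up to $1$, so these patterns form an admissible family. Therefore

$$e(M)S^{1+a/p}\le(1+\eta)^a\big(t^ag(P)+o(1)\big).$$

Minimize over $P$, let $t\to0$, and then let $\eta\to0$. $\square$

*Proof of Theorem 3.3.* Let $\mathcal S=(\int u^\theta)^{1+a/p}$ and $k_M=\int_1^Ms^{-a}ds$. By Lemma 2.2(2), identity (3.1) and Lemma 3.4,

$$\limsup_{t\to0}\left|\frac{H_\mu(t)-H_\mu(Mt)}{\int_t^{Mt}s^{-a}ds}-\frac{e(M)}{k_M}\,\mathcal S\right|\le\frac{CM^{1-a}}{k_M},$$

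with $C$ independent of $M$. Sum over the scales $t,Mt,M^2t,\dots$. Since $\int_0^1s^{-a}ds=\infty$, the upper and lower limits of $H_\mu(t)/\int_t^1s^{-a}ds$ both lie within $CM^{1-a}/k_M$ of $e(M)\mathcal S/k_M$.

This error tends to $0$ as $M\to\infty$, for $a=1$ as well as for $a>1$. So $Z(\mu)$ exists and is finite. Choosing one $\mu$ with $\mathcal S>0$, we see that

$$\mathfrak b:=\lim_{M\to\infty}e(M)/k_M$$

exists and is finite. Then $Z(\mu)=\mathfrak b\,\mathcal S$ for all $\mu$.

It is shown in the proof of [7, Theorem 3.5] that $G_r(\nu)\ge ct^{-a}$ when $w_p(\nu,\lambda)\le t$ and $t$ is small. Hence $e(M)\ge ck_M$, and $\mathfrak b>0$. $\square$

To compute the curvature we need a bound which is uniform in $\mu$. The convergence in Lemma 3.4 is not uniform. We shall see, however, that each measure has only a bounded number of exceptional scales.

**Theorem 3.5.** *If $r=1-1/N$, then $K_u(X,D)=-\mathfrak b^{-2}|\Omega|^{-2/N}$. If $r<1-1/N$, then $(X,D)$ is not hyperbolic.*

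*Proof.* Let $\xi_\sigma$ be the uniform probability on $(1-\eta)\Omega+\eta x_\sigma$, where $x_\sigma$ runs over a segment in $\Omega$. These measures are translates of one another, so by (3.1) they have the same function $E$. By Lemma 2.2(2), their functions $H$ differ by a bounded amount.

If $a>1$, these functions grow like $t^{1-a}$, and Proposition 2.5 excludes hyperbolicity. If $a=1$, Theorem 3.3 gives $Z(\xi_\sigma)=\mathfrak b(1-\eta)|\Omega|^{1/N}$. Proposition 2.5 then gives $\zeta_*\ge\mathfrak b|\Omega|^{1/N}$.

For the opposite inequality, let $a=1$ and let $M\ge4$ be a power of $2$. We claim that there is $n_0$, independent of $\mu\in\mathcal W_p(\Omega)$, such that

$$\Phi_t(\mu)\le|\Omega|^{1/N}e(M)+1\quad\text{for all but $n_0$ of the scales }t=M^{-k},\ k\in\mathbb N. \tag{3.6}$$

Assume the claim. We use Lemma 2.2(3) at the good scales, and (2.1) for the boundedly many remaining steps. This gives

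$$\Lambda(n)\le\frac{|\Omega|^{1/N}e(M)+C}{\log M}\,\log n+C_M,$$

with $C$ independent of $M$. By (2.6), letting $M\to\infty$ yields $\zeta_*\le\mathfrak b|\Omega|^{1/N}$.

To prove (3.6), fix small $\eta,\varepsilon>0$ and a number $L=M^j\ge\sqrt N/\eta$. For dyadic $h\le1$, let $u_h$ be the density obtained by averaging $\mu$ on the half-open dyadic cubes of side $h$. The quantity $I(h)=\int\sqrt{u_h}$ is nondecreasing in $h$ by Jensen's inequality, and it is bounded in terms of $\Omega$. So, apart from a number of scales bounded independently of $\mu$, we have $I(Lt)-I(t/L)\le\varepsilon$.

Fix such a scale $t$, and put $f=u_{t/L}$ and $\bar f=u_{Lt}$. Since $\bar f$ is an average of $f$,

$$\int_{\{\bar f>0\}}\frac{\big(\sqrt f-\sqrt{\bar f}\,\big)^2}{\sqrt{\bar f}}=2\big(I(Lt)-I(t/L)\big)\le2\varepsilon .$$

The set $K=\{\bar f>1/\varepsilon\}$ has measure at most $\varepsilon$ and is a union of cubes of side $Lt$. Thus $|K+B_t|\le3^N\varepsilon$. By the Cauchy–Schwarz inequality, $\sigma_1=|f-\bar f|1_{K^c}$ has mass at most $3\varepsilon^{1/4}$.

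With $\sigma_2=f1_K$ we have $f\le\bar f+\sigma_1+\sigma_2$. Moreover $w_p(\mu,f)\le\eta t$. Hence (3.2) and (3.3) give

$$\Psi_t(\mu)\le\Psi_{(1-3\eta)t}(\bar f)+\Psi_{\eta t}(\sigma_1)+\Psi_{\eta t}(\sigma_2).$$

Let $\tau=(1-3\eta)/L$. On each dyadic cube $Q$ of side $Lt$, put a copy with mass $\mu(Q)$ of a competitor for $\Psi_\tau(\lambda)$. This shows that

$$\Psi_{(1-3\eta)t}(\bar f)\le\Psi_\tau(\lambda)\sum_Q\mu(Q)^r\le\Psi_\tau(\lambda)\,\frac{|\Omega+B_{\sqrt NLt}|^{1/N}}{Lt}.$$

We estimate the other two terms by (3.4). For $t$ below a threshold independent of $\mu$, we obtain

$$\Phi_t(\mu)\le\frac{|\Omega+B_{\sqrt NLt}|^{1/N}}{1-3\eta}\,\Phi_\tau(\lambda)+\frac{C_M}\eta\big(\varepsilon^{1/(4p)}+\varepsilon^{1/N}\big).$$

By Lemma 3.4, $\Phi_\tau(\lambda)\to e(M)$ as $L\to\infty$. Choose $\eta$ small, then $L$ large, then $\varepsilon$ small, and finally discard finitely many initial scales. This proves (3.6). $\square$

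### 3.2. Second case: $J=F_q$ with $q\ge1+1/N$

In this subsection $\Omega=\mathbb R^N$ is allowed as well. Let

$$\beta(x)=k\,(\rho^p-|x|^p)_+^{1/(q-1)},$$

with $k$ and $\rho$ fixed by $\int\beta=\int|x|^p\beta=1$. Put $\mathfrak c=\int\beta^q$ and $\beta_s=s^{-N}\beta(\cdot/s)$, so that $F_q(\beta_s)=\mathfrak cs^{-a}$.

We use the sharp moment–entropy inequality (see [12]). For every nonzero finite positive measure $\nu$ and every point $x_0$,

$$F_q(\nu)\ge\mathfrak c\,|\nu|^{q+a/p}\Big(\int|x-x_0|^p\,d\nu\Big)^{-a/p}. \tag{3.7}$$

To check it, we may assume by scaling that $x_0=0$ and that $\nu=u\,dx$ has the same mass and $p$-th moment as $\beta$. Then convexity gives

$$\int(u^q-\beta^q)\ge q\int\beta^{q-1}(u-\beta)\ge qk^{q-1}\int(\rho^p-|x|^p)(u-\beta)=0.$$

**Theorem 3.6.** *Let $\theta=\frac{qp+a}{p+a}$. Let $\mu\in\mathcal W_p(\Omega)$ have atoms $m_i\delta_{x_i}$, none of them on $\partial\Omega$. Then the limit $Z(\mu)$ exists and*

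$$Z(\mu)=\mathfrak c\Big(\sum_im_i^\theta\Big)^{1+a/p}.$$

*If $\Omega$ is compact and $q>1+1/N$, then $(X,D)$ is not hyperbolic.*

*Proof.* Put $S=\sum_im_i^\theta$ and $Z_0=\mathfrak cS^{1+a/p}$.

*Lower bound.* Let $w_p(\mu,\nu)\le t$ and $F_q(\nu)<\infty$. Let $\nu_i$ be the part of $\nu$ that an optimal plan couples with $x_i$, and put $t_i^p=\int|x-x_i|^pd\nu_i$. Then $\sum_it_i^p\le t^p$. By superadditivity of $F_q$, inequality (3.7) and Hölder's inequality,

$$F_q(\nu)\ge\mathfrak c\sum_im_i^{q+a/p}\,t_i^{-a}\ge Z_0t^{-a}.$$

If $Z_0>0$, then $\mu\ne o$. Integrating along a unit speed path to $o$ gives, for small $t$,

$$H_\mu(t)\ge Z_0\int_t^{w_p(o,\mu)}s^{-a}ds. \tag{3.8}$$

*Upper bound.* Fix $\eta>0$ and write $\mu=\sum_{i\le n}m_i\delta_{x_i}+\sigma$, the sum being empty if $S=0$. If $\Omega$ is compact, let $\sigma_s$ be the smoothing of $\sigma$ at scale $\eta s$ used in Lemma 3.1. If $\Omega=\mathbb R^N$, let $\sigma_s=\sigma*\beta_{\eta s}$. In both cases $s\mapsto\sigma_s$ is $\eta$-Lipschitz, and

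$$F_q(\sigma_s)\le\|\sigma_s\|_\infty^{q-1}\le C(\eta s)^{-a}\Big(\sup_x\sigma(x+B_{C\eta s})\Big)^{q-1}.$$

As $s\to0$, the supremum tends to the mass of the largest atom of $\sigma$. This is as small as we wish when $n$ is large.

With $b_i=(m_i^{\theta-1}/S)^{1/p}$, set

$$\gamma(s)=\sum_{i\le n}m_i\,\beta_{b_is}(\cdot-x_i)+\sigma_s .$$

Since $\sum m_ib_i^p\le1$, this path is $(1+\eta)$-Lipschitz, and it starts at $\mu$. For small $s$ the bumps are disjoint and lie in $\Omega$. Their sum has $F_q$ equal to $\mathfrak cs^{-a}\sum_{i\le n}m_i^qb_i^{-a}\le Z_0s^{-a}$.

By the triangle inequality in $L^q$, we can choose $n$ and $s_0$ so that $F_q(\gamma(s))\le(Z_0+\eta)s^{-a}$ for $s\le s_0$. Thus

$$H_\mu(t)\le(1+\eta)(Z_0+\eta)\int_{t/(1+\eta)}^{s_0}s^{-a}ds+D(o,\gamma(s_0)).$$

The last term is finite by displacement convexity. Letting $t\to0$ and then $\eta\to0$ proves the formula.

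Finally, (3.7) shows that $w_p(o,\delta_x)$ is bounded away from zero. So (3.8) holds uniformly along a segment of Dirac masses, and Proposition 2.5 excludes hyperbolicity when $a>1$. $\square$

## 4. The Case of the Whole Space

In this section $\Omega=\mathbb R^N$ and $J=F_q$ with $q=1+1/N$. For this exponent $D$ is invariant under all similarities of $\mathbb R^N$.

**Theorem 4.1.** *The space $(X,D)$ is complete, geodesic and hyperbolic, and $K_u(X,D)=-\mathfrak c^{-2}$. If $p=2$, the map $(x,s)\mapsto\beta_s(\cdot-x)$ is an isometric embedding of the $(N+1)$-dimensional hyperbolic space of curvature $-\mathfrak c^{-2}$.*

*Proof.* The compactness hypotheses of Section 2 hold with $d'$ the bounded Lipschitz distance, which metrizes weak convergence; see [7, Lemmas 4.2 and 4.3]. Displacement convexity gives (A1), and (3.7) gives (A3).

Take $\mu^t=\mu*\beta_t$. The path $t\mapsto\mu^t$ is $1$-Lipschitz, and $F_q(\mu^t)\le\mathfrak c/t$ by Young's inequality. This proves (A2), and also $\Lambda(n)\le\mathfrak c\log n$. Theorem 2.4 gives hyperbolicity and $\zeta_*\le\mathfrak c$. Proposition 2.5 and (3.8), applied to a segment of Dirac masses, give $\zeta_*\ge\mathfrak c$.

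Let $p=2$. The map sending a measure to its mean $x$ and standard deviation $s$ is $1$-Lipschitz into $\mathbb R^N\times[0,\infty)$. Also $F_q\ge\mathfrak c/s$, by (3.7). So the energy of any path is at least the length of its image in the metric $\mathfrak c^2s^{-2}(|dx|^2+ds^2)$. On the measures $\beta_s(\cdot-x)$ both inequalities are equalities. $\square$

Paths of translated and dilated profiles of this kind appear in [2] as solutions of the necessary conditions. For $p=2$ and the critical exponent, Theorem 4.1 shows that those lying over hyperbolic geodesics are global minimizers.

On the line, the curvature bound holds at all scales.

**Theorem 4.2.** *Let $N=1$ and $p=q=2$. Then $(X,D)$ is $\mathrm{CAT}(-125/9)$, and this constant is optimal. In particular, two reachable measures are joined by exactly one optimal path, up to parametrization.*

*Proof.* Here $\beta=\frac3{4\sqrt5}(1-x^2/5)_+$ and $\mathfrak c=\frac3{5\sqrt5}$. So $\mathfrak c^{-2}=125/9$, and optimality follows from Theorem 4.1.

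Identify a measure with its quantile function $Y\in L^2(0,1)$. Then $w_2$ is the $L^2$ distance, and $F_2(Y)=\int_0^11/Y'$ for absolutely continuous measures, where $Y'$ is the pointwise derivative.

*Finite-dimensional subspaces.* Let $K_n$ be the set of continuous, strictly increasing functions which are affine on each of $n$ equal subintervals of $[0,1]$. It is an open convex cone in a Euclidean space of dimension $n+1$. On $K_n$, the function $h=1/F_2$ is the harmonic mean of the slopes. It is therefore smooth, concave and $1$-homogeneous.

Since $h\le C_n\operatorname{dist}(\cdot,\partial K_n)$, the Riemannian metric $h^{-2}\|dY\|^2$ is complete. Let $D_n$ be its distance. On a plane with Euclidean orthonormal basis $e_1,e_2$, its sectional curvature is

$$h\big(\nabla^2h(e_1,e_1)+\nabla^2h(e_2,e_2)\big)-\|\nabla h\|^2\le-\|\nabla h\|^2 .$$

Concavity and homogeneity give $\nabla h(Y)\cdot V\ge h(V)$ for all $Y,V\in K_n$. Hence $\|\nabla h\|\ge1/c_n$, where $c_n=\inf_{V\in K_n}F_2(V)\|V\|$. By the Cartan–Hadamard theorem, $(K_n,D_n)$ is $\mathrm{CAT}(-c_n^{-2})$.

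*Approximation.* Divide $[0,1]$ into $n+1$ equal intervals $I_0,\dots,I_n$, and let $\bar Y_j$ be the mean of $Y$ on $I_j$. Let $\Pi_nY$ be the piecewise affine function with value $\bar Y_j$ at $j/n$. The map $\Pi_n$ is linear, and $\|\Pi_nY\|^2\le(1+\frac1n)\|Y\|^2$. By density of continuous functions, $\Pi_nY\to Y$ in $L^2$.

Let $F_2(Y)<\infty$, and let $\chi_j$ be the hat function of height $1$ on $I_{j-1}\cup I_j$. Then

$$\bar Y_j-\bar Y_{j-1}\ge\int\chi_jY',\qquad\int\chi_j=\frac1{n+1},\qquad\sum_j\chi_j\le1.$$

The Cauchy–Schwarz inequality gives

$$F_2(\Pi_nY)=\frac1{n^2}\sum_{j=1}^n\frac1{\bar Y_j-\bar Y_{j-1}}\le\frac{(n+1)^2}{n^2}\sum_j\int\frac{\chi_j}{Y'}\le\Big(1+\frac1n\Big)^2F_2(Y).$$

Applying this to the quantile function of $\beta$, and using (3.7), we find $c_n\to\mathfrak c$.

Now let $F_2(Y)$ and $F_2(V)$ be finite. The image under $\Pi_n$ of a minimizer from $Y$ to $V$ starts in $K_n$ and has finite energy. By completeness it stays in $K_n$. Therefore

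$$D(\Pi_nY,\Pi_nV)\le D_n(\Pi_nY,\Pi_nV)\le\Big(1+\frac1n\Big)^{5/2}D(Y,V).$$

Since $D$ is lower semicontinuous, $D_n(\Pi_nY,\Pi_nV)\to D(Y,V)$.

The set $\{F_2<\infty\}$ is $D$-dense in $X$, because $F_2$ is finite almost everywhere along a unit speed path of finite energy. So the mutual distances of any four points of $X$ are limits of those of four points in the spaces $K_n$. A complete geodesic space which is such a four-point limit of $\mathrm{CAT}(\kappa_n)$ spaces, with $\kappa_n\to\kappa$, is $\mathrm{CAT}(\kappa)$ [9, Theorem II.3.9]. This concludes the proof. $\square$

We do not know whether optimal paths for $F_{1+1/N}$ are unique when $N\ge2$.
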